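\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\title{Verifying Classification with Optimal Disclosure:\\ Critical Margins in Every $\ell_p$ Norm and Sharp Euclidean Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-party classification problem from electronic discovery, a requesting party must receive the responsive documents while seeing few others. Bhandari and Shan (2025) tied the number of other documents to the Leave-One-Out dimension. For linear classifiers in $\R^d$ they found a trichotomy around Euclidean margin $1/3$.

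We extend this trichotomy to every $\ell_p$ norm and determine the critical margin $\gamma_p$. For margin $\gamma>\gamma_p$, the optimal disclosure in high dimension is $\Theta(1/(\gamma-\gamma_p))$. At $\gamma_p$ it lies between $\Omega(d^{2/3})$ and $2d$, and below $\gamma_p$ it is exponential in $d$. We show that $\gamma_p>1/3$ unless $p=2$, and that no norm avoids exponential disclosure below $1/3$.

We also sharpen the Euclidean trichotomy. For $\gamma\ge1/3$ we find the Leave-One-Out dimension exactly. For $\gamma<1/3$ it equals the size of an optimal spherical code in $\R^{d-1}$ up to a factor of $8\sqrt2$, uniformly in $d$ and $\gamma$. The ratio is exactly $1$ for an infinite family of parameters. It tends to $1$ as $\gamma\to0$ in each fixed dimension, where the leading constant is given by the sphere packing density of $\R^{d-2}$.
\end{abstract}

\section{Introduction}

Classifiers now decide which records are handed over in audits, regulatory inquiries and lawsuits. The party that runs the classifier often has a stake in the outcome, so the other side will want to check its work. Checking means reading some records that the classifier rejected, and these are the records that ought to stay private.

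Legal discovery is the standard example. A plaintiff (Bob) asks a defendant (Alice) for all documents responsive to a request. Alice may be tempted to withhold some of them, and Bob may be curious about the rest. We study the following question: \emph{How large a margin does a classifier need before its labels can be verified from a few nonresponsive documents, and how many does it take?}

\citet{dhv} formalized this setting and gave a protocol for linear classifiers that uses a trusted third party. \citet{bs} extended the protocol to arbitrary classes and bounded its disclosure by the Leave-One-Out dimension. For linear classifiers with Euclidean margin $\gamma$, they proved that this dimension is bounded when $\gamma>1/3$, can be linear in $d$ when $\gamma=1/3$, and can be exponential when $\gamma<1/3$. This trichotomy leaves two matters open. First, the value $1/3$ comes from a calculation with Euclidean angles, while methods such as boosting and Winnow work with margins in other norms. Second, each of the three bounds is one-sided.

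We take up both matters. We locate the critical margin in every $\ell_p$ norm, with upper and lower bounds in all three regimes, and we show that no norm has a lower threshold than the Euclidean one. We then determine the Euclidean trade-off up to an absolute constant in terms of spherical codes, and we remove that constant in several ranges.

\subsection{Model}

We work in the model of \citet{dhv} and \citet{bs}. An instance is a finite set $X$ of documents with true labels $f:X\to\{-1,+1\}$, where $+1$ means responsive. Alice hands $X$ to a trusted party, Trent, who can compute but cannot label. Trent may question Alice, and he may show documents to Bob or to the court. Let $B$ be the set of documents shown. The court, and Bob when he is faithful, report the true labels of the documents they are shown and nothing else. Protocols may be interactive and randomized.

\begin{definition}[Recall and Nonresponsive Disclosure]
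The \emph{recall} is the expected fraction of responsive documents that lie in $B$, for a faithful Bob and the worst strategy of Alice. It is $1$ if no document is responsive. The \emph{nonresponsive disclosure} is the expected number of nonresponsive documents in $B$, for a truthful Alice and the worst strategy of Bob.
\end{definition}

We allow a classifier to leave some points unlabeled, as a margin classifier does near its boundary. An instance is \emph{realizable} by a class $\calH$ if some $h\in\calH$ agrees with $f$ on all of $X$. Both quantities above are taken in the worst case over realizable instances.

\subsection{Our Results}

\begin{definition}[Leave-One-Out dimension, \citealp{bs}]
A set $C$ is a \emph{Leave-One-Out set} for $\calH$ if, for every $x\in C$, some $h\in\calH$ is positive on $x$ and negative on $C\setminus\{x\}$. The \emph{Leave-One-Out dimension} of $\calH$ is the largest size of such a set.
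\end{definition}

Let $K_p(d,\gamma)$ be this dimension for linear classifiers with margin $\gamma$ on documents in $\ell_p^d$ (Definition~\ref{def:margin}). Let $A(n,s)$ be the largest number of unit vectors in Euclidean $\R^n$ with pairwise inner products at most $s$. We assume $d\ge3$ throughout. Subscripts on $O$ and $\Omega$ show what the constants may depend on.

\textbf{Realizable Setting.}
For any class of Leave-One-Out dimension $k$, the optimal disclosure at recall $\rho$ is exactly $\rho k_0$, where $k_0\in\{k-1,k\}$ is an explicit parameter (Theorem~\ref{thm:protocol}). This is a small refinement of the protocol theorem of Bhandari and Shan. It makes the lower bounds below apply to all randomized protocols.

\textbf{Linear Classification with Margin in Any Norm.}
The critical margin in $\ell_p$ is
\begin{equation}\label{eq:gammap}
\gamma_p=\min_{c\ge0}\frac{N_p(c)}{1+c},
\qquad\text{where}\qquad
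N_p(c)=\sup_Y\frac{\|Y-c\,\E Y\|_p}{\|Y\|_p}.
\end{equation}
Here $Y$ ranges over nonzero real random variables with finitely many values. For finite $p$, two values suffice, so \eqref{eq:gammap} is an optimization over three real parameters. We have $\gamma_2=1/3$ and $\gamma_1=\gamma_\infty=1$, and every other $\gamma_p$ lies strictly in between. Theorem~\ref{thm:lp} gives the trichotomy around $\gamma_p$.

\textbf{Euclidean Margin.}
For $p=2$ we show that the ratio of $K_2(d,\gamma)$ to $A\big(d-1,\frac{1-3\gamma}{1+\gamma}\big)$ always lies in $[1,8\sqrt2]$. It equals $1$ for all $\gamma\ge1/3$ and for infinitely many pairs $(d,\gamma)$ with $\gamma<1/3$. For fixed $d$ it tends to $1$ as $\gamma\to0$. See Theorem~\ref{thm:euclid} and Table~\ref{tab:results}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Margin} & $\gamma>\gamma_p$ & $\gamma=\gamma_p$ & $\gamma<\gamma_p$\\ \hline
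Bhandari--Shan, $p=2$ & $\le\frac{2+2\gamma}{3\gamma-1}$ & $\Omega(d)$ & $\exp(\Omega((1/3-\gamma)^2d))$\\ \hline
Theorem~\ref{thm:lp}, all $p$ & $\Theta_p\big(\frac1{\gamma-\gamma_p}\big)$ for large $d$ & $\Omega_p(d^{2/3})$ to $2d$ & $\exp(\Omega_p((\gamma_p-\gamma)^2d))$\\ \hline
Theorem~\ref{thm:euclid}, $p=2$ & $\min\big\{d,\big\lfloor\frac{4\gamma}{3\gamma-1}\big\rfloor\big\}$ & $2d-2$ & $\Theta\big(A\big(d-1,\frac{1-3\gamma}{1+\gamma}\big)\big)$\\ \hline
\end{tabular}
\caption{The Leave-One-Out dimension $K_p(d,\gamma)$.}
\label{tab:results}
\end{table}

\begin{remark*}
Two gaps remain. For $p\notin\{1,2,\infty\}$ we do not determine the power of $d$ at the critical margin. For $p=2$ we do not know whether the ratio above is always $1$.
\end{remark*}

\subsection{Related Work}

The closest work is that of \citet{bs}, whose protocol and whose notion of a skew-obtuse family we use. \citet{dhsv} treat nonrealizable instances in one dimension. The Leave-One-Out dimension is a one-sided version of the star number of \citet{hy}.

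Euclidean skew-obtuse families have appeared under other names. \citet{fsss} showed that $k$ singletons have optimal margin $k/(3k-4)$ in unrestricted dimension, so the term $4\gamma/(3\gamma-1)$ in Table~\ref{tab:results} is theirs. \citet{bbnp} call such families constellations, allow a bias, and ask for their largest size. They build constellations from spherical codes and prove upper bounds that leave a gap in the exponent. The lifting of codes that gives our Euclidean lower bound is found there, in \citet{lcs}, and in \citet{bs}. \citet{bbkp} study dimension and margin for other sign patterns.

Several of our tools are classical. The constant $N_p(1)$ was computed by \citet{franchetti}; see \citet{mori} for the reduction to two values and \citet{ss} for related operator norms. Our use of quotients of subspaces follows an argument of Bourgain for separated sets \citep[see][]{flm}. Passing to a random cap is a standard device for spherical codes \citep[see][]{cz}. Our exact values below $1/3$ adapt the linear programming method of \citet{dgs} and the cubic polynomial of \citet{lev}. The curvature integral that arises for small margins is one of the floating areas of \citet{bw}. We bound it by the usual passage from the Blaschke--Santal\'o inequality to affine isoperimetric inequalities, using the center of \citet{ghs}.

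\section{Realizable Setting}

Section~\ref{sec:protocol} identifies the optimal disclosure for a general class. Section~\ref{sec:lp} estimates it for linear classifiers with a margin.

\begin{theorem}\label{thm:protocol}
Let $\calH$ have finite Leave-One-Out dimension $k$. Let $k_0$ be the largest size of a Leave-One-Out set that some $h\in\calH$ labels entirely negative. Then $k-1\le k_0\le k$. For every $\rho\in[0,1]$, the least nonresponsive disclosure of a protocol with recall at least $\rho$ is $\rho k_0$.
\end{theorem}

\subsection{Protocol for General Hypothesis Class}\label{sec:protocol}

We recall the critical points protocol of \citet{bs}. Alice reports a set $X^+$ as responsive. Trent sets $M=X\setminus X^+$ and visits its elements in turn. He deletes $x$ from $M$ unless some $h\in\calH$ is positive on $X^+\cup\{x\}$ and negative on $M\setminus\{x\}$. He then shows $X^+\cup M$ to Bob. If Bob disputes a label and the court agrees with him, Bob receives all of $X$.

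\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
Removing one element from a Leave-One-Out set shows that $k_0\ge k-1$.

\emph{Upper bound.} Suppose that Alice hides a responsive document and that a faithful Bob disputes nothing. Then all of $X^+$ is responsive and every hidden document was deleted. But the true classifier prevents the deletion of the last hidden document. So the recall is $1$. If Alice is truthful, the final set $M$ is a Leave-One-Out set on which the true classifier is negative, and hence $|M|\le k_0$. Now run this protocol with probability $\rho$, and otherwise show nothing.

\emph{Lower bound.} Let $X$ attain $k_0$. The all-negative labeling $f_0$ is realizable, and so is the labeling $f_x$ whose only positive is $x$. Under $f_x$, let Alice act as she would when truthful under $f_0$. With the same random choices, the two executions agree until $x$ is shown. Thus $\Pr[x\in B]$ is the same in both, and under $f_x$ it is at least $\rho$. Summing over $x$ gives disclosure at least $\rho k_0$ under $f_0$.
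\end{proof}

\subsection{Leave-One-Out Dimension of Linear Classifiers with $\ell_p$ Margin}\label{sec:lp}

Fix a norm $\|\cdot\|$ on $\R^d$ with dual norm $\|\cdot\|_*$, and let $\gamma\in(0,1]$. We write $p'$ for the exponent dual to $p$.

\begin{definition}\label{def:margin}
A vector $w$ with $\|w\|_*=1$ defines a classifier with \emph{margin} $\gamma$. It gives $x\ne0$ the label $\pm1$ if $\pm\inner xw\ge\gamma\|x\|$, and no label otherwise. A \emph{skew-obtuse family} with margin $\gamma$ is a list of pairs $(v_i,w_i)_{i\le k}$ with $\|v_i\|=\|w_i\|_*=1$ and
\[
\inner{v_i}{w_i}\ge\gamma,\qquad \inner{v_i}{w_j}\le-\gamma\quad(i\ne j).
\]
\end{definition}

The Leave-One-Out dimension of these classifiers is the largest size of a skew-obtuse family. In particular, $K_2(d,\gamma)$ is the maximum over $X\subset\R^d$ of the dimension of the class $\calH_\gamma(X)$ of Bhandari and Shan. In constructions it is enough to have norms at most $1$, since normalizing can only increase the margin. Exchanging $v_i$ with $w_i$ gives $K_p=K_{p'}$. Two opposite pairs show that the dimension is always at least $2$.

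\begin{theorem}\label{thm:lp}
Let $1\le p\le\infty$ and $K=K_p(d,\gamma)$.
\begin{enumerate}
\item If $\gamma>\gamma_p$, then $\Omega_p\big(\min\{d^{2/3},\frac1{\gamma-\gamma_p}\}\big)\le K\le\min\{d+1,\frac{2\gamma}{\gamma-\gamma_p}\}$.
\item If $\gamma=\gamma_p$, then $\Omega_p(d^{2/3})\le K\le 2d$.
\item If $\gamma<\gamma_p$, then $\exp(\Omega_p((\gamma_p-\gamma)^2d))\le K\le(1+1/\gamma)^d$.
\end{enumerate}
Further, if $\gamma<1/3$, the Leave-One-Out dimension is $\exp(\Omega_\gamma(d))$ for every norm on $\R^d$.
\end{theorem}

\begin{corollary}\label{cor:disclosure}
On instances that are separable with margin $\gamma$ in $\ell_p^d$, the optimal disclosure at recall $\rho$ is $\rho K$ or $\rho(K-1)$. It is $\rho K$ whenever $K\ge d+2$.
\end{corollary}

The corollary follows from Theorem~\ref{thm:protocol} and the next lemma. For these classes, each step of Trent's scan is a convex feasibility problem.

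\begin{lemma}\label{lem:anchor}
For every skew-obtuse family of size at least $d+2$, there is a vector $z$ with $\|z\|_*=1$ and $\inner{v_i}z\le-\gamma$ for all $i$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, each $y$ in the convex hull of the $v_i$ is a convex combination that omits some $v_j$. Hence $\|y\|\ge-\inner y{w_j}\ge\gamma$. Separate the hull from the open ball of radius $\gamma$.
\end{proof}

The proof of Theorem~\ref{thm:lp} uses two more lemmas, which are proved in Appendices~\ref{apx:critical} and~\ref{apx:construct}.

\begin{lemma}[Critical Margin]\label{lem:critical}
The minimum in \eqref{eq:gammap} is attained at some $c>0$. For finite $p$, the supremum may be restricted to variables with at most two values. We have $\gamma_2=1/3$, attained at $c=2$, and $\gamma_1=\gamma_\infty=1$. For every other $p$, we have $1/3<\gamma_p\le3^{|1-2/p|-1}$ and $N_p(c)>1$ for all $c>0$.
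\end{lemma}

\begin{lemma}[Skew-Obtuse Families in $\ell_p$]\label{lem:construct}
Let $1<p<\infty$.
\begin{enumerate}
\item For every large enough power of two $k$, there is a family of size $k$ with margin $\gamma_p+\Omega_p(1/k)$ in dimension $O_p(k^{3/2})$.
\item For $\gamma<\gamma_p$, we have $K_p(d,\gamma)\ge\exp(\Omega_p((\gamma_p-\gamma)^2d))$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
In any family, $\|v_i-v_j\|\ge\inner{v_i-v_j}{w_i}\ge2\gamma$. Comparing volumes of balls gives $K\le(1+1/\gamma)^d$.

Assume for now that $1<p<\infty$. The lower bounds follow from Lemma~\ref{lem:construct}, with $K\ge2$ covering the small cases. For the upper bounds, let $c>0$ attain the minimum in \eqref{eq:gammap}, and put $N=N_p(c)=(1+c)\gamma_p$. Take a family of size $k$ and a probability vector $\pi$, and write $\bar v=\sum_i\pi_iv_i$. Applying the definition of $N$ to each coordinate and summing gives
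\begin{equation}\label{eq:reflect}
\sum_i\pi_i\,\|v_i-c\bar v\|_p^p\le N^p.
\end{equation}

\emph{Above the critical margin.} Let $\pi$ be uniform. If $k\ge c$, then every $i$ satisfies
\[
\|v_i-c\bar v\|_p\ge\inner{v_i-c\bar v}{w_i}\ge(1+c-2c/k)\gamma .
\]
For $\gamma>\gamma_p$, inequality \eqref{eq:reflect} therefore gives
\begin{equation}\label{eq:super}
k\le\frac{2c}{1+c}\cdot\frac{\gamma}{\gamma-\gamma_p}.
\end{equation}
If $k<c$, we use $c-1\le N$, which follows by taking $Y$ constant. It gives $k<\frac{1+\gamma_p}{1-\gamma_p}\le\frac{2\gamma}{\gamma-\gamma_p}$.

Call $\lambda\in\R^k$ a \emph{dependency} if $\sum_i\lambda_i=0$ and $\sum_i\lambda_iv_i=0$. A nonzero dependency has the Radon point
\[
r(\lambda)=\sum_i|\lambda_i|v_i\Big/\sum_i|\lambda_i| .
\]
This point is a convex combination of the $v_i$ with $\lambda_i>0$, and also of those with $\lambda_i<0$. For each $i$, one of these two combinations omits $v_i$, so $\inner{r(\lambda)}{w_i}\le-\gamma$. It follows that
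\begin{equation}\label{eq:radon}
r(\lambda)\ne v_i\quad\text{and}\quad\inner{v_i-c\,r(\lambda)}{w_i}\ge(1+c)\gamma\qquad\text{for all }i.
\end{equation}
If $\gamma>\gamma_p$, this contradicts \eqref{eq:reflect} with $\pi_i$ proportional to $|\lambda_i|$. So there is no nonzero dependency, and $k\le d+1$.

\emph{At the critical margin.} If $\gamma=\gamma_p$, the same choice of $\pi$ forces
\[
\|v_i-c\,r(\lambda)\|_p=\inner{v_i-c\,r(\lambda)}{w_i}=N\qquad\text{whenever }\lambda_i\ne0 .
\]
By strict convexity, only one vector has both norm $N$ and inner product $N$ with $w_i$. Hence any two dependencies whose supports meet have the same Radon point.

We may assume $k\ge d+2$. Let $D_t$ be the space of dependencies supported in $\{1,\dots,t\}$, and let $S_t$ be the union of their supports. The dimension of $D_t$ rises by at most one at each step, so it rises at least $k-d-1$ times. At the first rise $|S_t|\ge4$, because by \eqref{eq:radon} a nonzero dependency has at least two entries of each sign.

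Every later rise adds at least two elements to $S_t$. Suppose instead that $S_t=S_{t-1}\cup\{t\}$. Take a generic $\lambda\in D_{t-1}$, which has support $S_{t-1}$, and take $\mu\in D_t$ with $\mu_t\ne0$. For small $|\eps|$ we have $r(\lambda+\eps\mu)=r(\lambda)$, that is,
\[
\sum_i|\lambda_i+\eps\mu_i|\,\big(v_i-r(\lambda)\big)=0 .
\]
Near $\eps=0$, every term is affine in $\eps$ except $|\eps\mu_t|(v_t-r(\lambda))$. So $v_t=r(\lambda)$, contrary to \eqref{eq:radon}. We conclude that $k\ge4+2(k-d-2)$, which gives $k\le2d$.

\emph{The endpoints.} Since $K_1=K_\infty$, we take $p=\infty$. For nonempty sets $S_i\subseteq[d]$, let $v_i$ be $+1$ on $S_i$ and $-1$ elsewhere, and let $w_i$ be the uniform probability vector on $S_i$. Singletons give $K_\infty(d,1)\ge d$. Conversely, at margin $1$ the matrix $(\inner{v_i}{w_j})$ is $2I-\mathbf 1\mathbf 1^T$, which is nonsingular for $k\ge3$. Thus $K_\infty(d,1)=d$.

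For $\gamma<1$, put $R=\lceil4/(1-\gamma)\rceil$ and form $m=\lfloor d/R\rfloor$ blocks of $R$ coordinates. As $K\ge2$, we may assume that $(1-\gamma)^2d$ is large. Let each $S_i$ contain one random coordinate from each block. By the Chernoff bound, $|S_i\cap S_j|\le2m/R$ except with probability $e^{-m/(3R)}$, and in that case $\inner{v_i}{w_j}\le4/R-1\le-\gamma$. A union bound allows $\exp(\Omega((1-\gamma)^2d))$ sets.

\emph{Arbitrary norms.} Choose $\eps>0$ with $(1+\eps)\gamma<1/3$. We use the quotient of subspace theorem of \citet{milman85}, in the almost isometric form obtained by combining it with \citet{milman71}. It states that every $d$-dimensional normed space has a subspace with a quotient $G$ of dimension $\Omega_\eps(d)$ such that, in suitable coordinates, $\|x\|_G\le\|x\|_2\le(1+\eps)\|x\|_G$.

By the case $p=2$, there is a Euclidean family in $G$ with margin $(1+\eps)\gamma$ and size $\exp(\Omega_\gamma(d))$. Lift each $v_i$ to a preimage of norm at most $1$. Compose each $w_i/(1+\eps)$ with the quotient map and extend it by the Hahn--Banach theorem. The resulting family has margin $\gamma$.
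\end{proof}

\section{Euclidean Setting}

In this section we take $p=2$, the best norm according to Theorem~\ref{thm:lp}. Write
\[
\tau=\sqrt{\frac{1-\gamma}{1+\gamma}},\qquad s=2\tau^2-1=\frac{1-3\gamma}{1+\gamma}.
\]
Let $\omega_m$ be the volume of the unit ball of $\R^m$, and let $\Delta_m$ be the optimal sphere packing density in $\R^m$.

\begin{theorem}\label{thm:euclid}
Let $K=K_2(d,\gamma)$.
\begin{enumerate}
\item If $\gamma>1/3$, then $K=\min\{d,\lfloor\frac{4\gamma}{3\gamma-1}\rfloor\}$. If $\gamma=1/3$, then $K=2d-2$.
\item If $\gamma<1/3$, then $A(d-1,s)\le K\le8\sqrt2\,A(d-1,s)$.
\item If $d$ is fixed and $\gamma\to0$, then
\[
K=(1+o(1))\,A(d-1,s)=(1+o(1))\,\frac{(d-1)\,\omega_{d-1}}{\omega_{d-2}}\cdot\frac{\Delta_{d-2}}{(2\gamma)^{(d-2)/2}} .
\]
\item If $q\ge9$ is a prime power, $d=q^3-q^2+q+1$ and $\gamma=\frac{q^2-1}{3q^2+1}$, then $K=A(d-1,s)=(q+1)(q^3+1)$.
\end{enumerate}
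\end{theorem}

The lower bounds come from the known lifting. Let $e$ be a unit vector, and let $u_i\in e^\perp$ be unit vectors with pairwise inner products at most $s$. Then
\[
v_i=\sqrt{\tfrac{1+\gamma}2}\,(u_i+\tau e),\qquad w_i=\sqrt{\tfrac{1+\gamma}2}\,(u_i-\tau e)
\]
is a family with margin $\gamma$. Thus $K\ge A(d-1,s)$ for every $\gamma$. The next lemma puts a general family in the same form, except that the axis $e$ now varies with $i$. The work lies in showing that little is gained from this freedom.

\begin{lemma}[Frames]\label{lem:frames}
Suppose there is a family of size $k\ge d+2$ with margin $\gamma<1$. Then there is one with $\inner{v_i}{w_i}=\gamma$ for all $i$. Moreover, there are orthonormal pairs $(a_i,b_i)_{i\le k}$ in $\R^d$ such that, for $i\ne j$,
\begin{equation}\label{eq:frames}
(1-P)-\tau^2(1-Q)-\tau|\alpha-\beta|\ge1-s,
\end{equation}
where $P=\inner{a_i}{a_j}$, $Q=\inner{b_i}{b_j}$, $\alpha=\inner{a_i}{b_j}$ and $\beta=\inner{a_j}{b_i}$.
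\end{lemma}

\begin{proof}
Take $z$ from Lemma~\ref{lem:anchor}. Every point of the segment from $w_i$ to $z$ has norm at most $1$, and has inner product at most $-\gamma$ with each $v_j$, $j\ne i$. It is therefore nonzero, and these inequalities survive normalization. By continuity, some normalized point has inner product exactly $\gamma$ with $v_i$. Replace $w_i$ by this point.

Let $a_i$ and $b_i$ be the unit vectors along $v_i+w_i$ and $v_i-w_i$. They are orthogonal, and $v_i$ and $w_i$ are $\sqrt{(1+\gamma)/2}\,(a_i\pm\tau b_i)$. Since $2\gamma/(1+\gamma)=1-\tau^2$, the bounds on $\inner{v_i}{w_j}$ and $\inner{v_j}{w_i}$ read $P-\tau^2Q\mp\tau(\alpha-\beta)\le\tau^2-1$. This is \eqref{eq:frames}.
\end{proof}

The following three lemmas are proved in Appendices~\ref{apx:flatten}, \ref{apx:small} and~\ref{apx:cubic}.

\begin{lemma}[Flattening]\label{lem:flatten}
If $k$ orthonormal pairs in $\R^d$ satisfy \eqref{eq:frames}, then $A(d-1,s)\ge\tau k/8$.
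\end{lemma}

\begin{lemma}[Small Margins]\label{lem:small}
For fixed $d$ and $m=d-2$,
\[
\limsup_{\gamma\to0}\ (2\gamma)^{m/2}K_2(d,\gamma)\le\Delta_m(m+1)\,\omega_{m+1}/\omega_m .
\]
\end{lemma}

\begin{lemma}[Cubic Bound]\label{lem:cubic}
For $d$ and $\gamma$ as in item 4 of Theorem~\ref{thm:euclid}, at most $(q+1)(q^3+1)$ orthonormal pairs can satisfy \eqref{eq:frames}.
\end{lemma}

We also use a standard fact about packings \citep[see][]{bhs}. Let $U$ be a compact subset of $\R^m$, or the unit sphere $S^m$. As $t\to0$, the largest subset of $U$ with pairwise distances at least $2t$ has size
\begin{equation}\label{eq:packing}
\big(\Delta_m\vol_m(U)+o(1)\big)\big/(\omega_mt^m).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
\emph{Item 1, $\gamma>1/3$.} A regular simplex with $k\le d$ vertices fits in $\R^{d-1}$. Its inner product $-1/(k-1)$ is at most $s$ exactly when $k\le4\gamma/(3\gamma-1)$. This gives the lower bound. Inequality \eqref{eq:super} with $c=2$ gives $K\le4\gamma/(3\gamma-1)$.

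To get $K\le d$, we show that the $v_i$ are linearly independent when $k\ge4$. A linear relation with coefficients of one sign gives $\bar v=0$ for some probability vector $\pi$. Choosing $j$ with $\pi_j\le1/4$, we get $0=\inner{\bar v}{w_j}\le1/4-3\gamma/4<0$, which is absurd. A relation with both signs gives $\bar v=\lambda\sum_j\pi'_jv_j$, where $\lambda\ge1$ and $\pi,\pi'$ are probability vectors with disjoint supports. Then $\inner{v_i-2\bar v}{w_i}\ge3\gamma>1$ on the support of $\pi$. This contradicts \eqref{eq:reflect}, in which now $N=1$.

\emph{Item 1, $\gamma=1/3$.} Here $s=0$, and $A(n,0)=2n$ by \citet{rankin}. So $K\ge2d-2\ge d+1$. For a family of size $k\ge d+2$, inequality \eqref{eq:frames} gives $P\le-(1-Q)/2\le0$. By Radon's theorem, some point $y$ is a convex combination with positive weights of $\{a_i:i\in I\}$ and also of $\{a_j:j\in J\}$, where $I$ and $J$ are disjoint. Pairing the two combinations gives $\|y\|^2\le0$, so $y=0$. For $l\notin I$, the equation $\inner y{a_l}=0$ forces $b_l=b_i$ for every $i\in I$. Hence all the $b_i$ coincide. The $a_i$ then lie in a hyperplane, and $k\le A(d-1,0)$.

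\emph{Item 2.} If $K\le d+1$, then $K\le2d-2\le A(d-1,s)$. Otherwise apply Lemmas~\ref{lem:frames} and~\ref{lem:flatten}, and note that $\tau\ge1/\sqrt2$.

\emph{Item 3.} Apply \eqref{eq:packing} to $S^m$, which has volume $(m+1)\omega_{m+1}$, with $t^2=(1-s)/2=2\gamma/(1+\gamma)$. This gives the stated asymptotics for $A(d-1,s)$. Lemma~\ref{lem:small} is the matching upper bound for $K$.

\emph{Item 4.} Here $s=q^{-2}$. For every prime power $q$, there are $(q+1)(q^3+1)$ unit vectors in dimension $q(q^2-q+1)$ with pairwise inner products in $\{-1/q,1/q^2\}$ (\citealp{cgs}; see also \citealp[Table~1]{ck}). Lemmas~\ref{lem:frames} and~\ref{lem:cubic} give the upper bound.
\end{proof}

\section{Conclusion}

The trichotomy of Bhandari and Shan persists in every $\ell_p$ norm, and its threshold is determined by the norms of the operators $I-c\,\E$. The Euclidean norm has the lowest threshold of all norms. Its optimal disclosure is the size of a spherical code in dimension $d-1$, up to an absolute constant.

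We leave two questions. First, is $K_p(d,\gamma_p)$ linear in $d$ for every $p$? Our construction loses a power of $d$ because it needs designs with a prescribed, possibly irrational, block density. Second, is $K_2(d,\gamma)=A(d-1,s)$ for all $d\ge3$ and all $\gamma$?

\appendix

\section{Proof of Lemma~\ref{lem:critical}}\label{apx:critical}

\begin{proof}
A finitely supported law is a mixture of laws that have the same mean and at most two atoms. For a fixed mean, both $\E|Y-c\,\E Y|^p$ and $\E|Y|^p$ are linear in the law. So two values suffice.

Centered variables and constants give $N_p(c)\ge\max\{1,|c-1|\}$, and for $p=2$ equality holds by orthogonality. The function $\max\{1,|c-1|\}/(1+c)$ has minimum $1/3$, attained only at $c=2$. It tends to $1$ as $c\to0$ and as $c\to\infty$. In particular $\gamma_2=1/3$.

The operator $I-c\,\E$ is self-adjoint, so $N_p=N_{p'}$. If $Y$ is the indicator of an event of small probability $\theta$, then
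\[
\E|Y-c\,\E Y|^p=\theta(1-c\theta)^p+(1-\theta)(c\theta)^p=\theta+c^p\theta^p-O(\theta^2).
\]
For $p=1$ this gives $N_1(c)\ge1+c$, which matches the triangle inequality. So $\gamma_1=\gamma_\infty=1$, attained at every $c$. For $1<p<2$ and $c>0$ it gives $N_p(c)>1$, and duality covers $p>2$.

Finally, let $1<p<\infty$. The operator $I-2\E$ has norm $1$ on $L_2$ and at most $3$ on $L_1$ and $L_\infty$. The Riesz--Thorin theorem gives $N_p(2)\le3^{|1-2/p|}<3$. Since $N_p$ is continuous, the infimum in \eqref{eq:gammap} is attained at some $c\in(0,\infty)$. It can equal $1/3$ only if $N_p(2)=1$, that is, only if $p=2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:construct}}\label{apx:construct}

\begin{proof}
A \emph{seed} is a triple $(\theta,x,y)$ with $\theta\in[0,1/2]$, $x,y\in\R^2$, $\|x\|_p\le1$ and $\|y\|_{p'}\le1$. Put
\[
F=x_1y_1+x_2y_2,\qquad
G=-\big(\theta^{1/p'}x_1+(1-\theta)^{1/p'}x_2\big)\big(\theta^{1/p}y_1+(1-\theta)^{1/p}y_2\big).
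\]
Given a seed with $\theta>0$ and an event of probability $\theta$, define
\[
(Y,Z)=\begin{cases}
(\theta^{-1/p}x_1,\ \theta^{-1/p'}y_1)&\text{on the event},\\
((1-\theta)^{-1/p}x_2,\ (1-\theta)^{-1/p'}y_2)&\text{off the event}.
\end{cases}
\]
Then $\|Y\|_p\le1$, $\|Z\|_{p'}\le1$, $\E YZ=F$ and $\E Y\,\E Z=-G$.

\emph{An extremal mixture.} We claim that some mixture of at most three seeds, all with $\theta>0$, has average $F$ and average $G$ both equal to $\gamma_p$. For $p=2$, take $Y=(\sqrt2\xi+1)/\sqrt3$ and $Z=(\sqrt2\xi-1)/\sqrt3$ with $\xi$ a random sign.

Let $p\ne2$, and let $\mathcal R$ be the compact set of pairs $(F,G)$ over all seeds. We have $F+cG=\E[(Y-c\,\E Y)Z]$. By Lemma~\ref{lem:critical}, H\"older duality and continuity at $\theta=0$, the maximum of $F+cG$ over $\mathcal R$ is $N_p(c)\ge(1+c)\gamma_p$ for each $c\ge0$. Constant variables show that the maximum of $G$ is $1$. So no line strictly separates $\mathcal R$ from the quadrant $[\gamma_p,\infty)^2$. By Carath\'eodory's theorem, a mixture of at most three seeds lies in this quadrant.

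Now let $c>0$ be a minimizer in \eqref{eq:gammap}, and put $N=N_p(c)>1$. Both averages must equal $\gamma_p$, and every seed of positive weight has $F+cG=N$. If such a seed has $\theta=0$, then
\[
N=x_1y_1+(1-c)x_2y_2\le|x_1y_1|+N|x_2y_2| .
\]
Since $|x_1y_1|+|x_2y_2|\le1$, this forces $x_1y_1=0$. The same $(F,G)$ is then given by the constants $Y=x_2$ and $Z=y_2$, which come from a seed with $\theta=1/2$. This proves the claim. We fix the mixture, which depends only on $p$.

\emph{Item 1.} Let $R\le k$ be large powers of two. Split each seed into two by rounding $\theta$ to the adjacent multiples of $1/R$, with weights that preserve the mean of $\theta$. The value $F$ does not depend on $\theta$, and $G$ is smooth for $\theta>0$. So the new mixture has at most six seeds, average $F$ equal to $\gamma_p$, and average $G$ equal to $\gamma_p+O_p(R^{-2})$.

Fix an additive surjection $\phi:\F_k\to\F_2^{\log_2R}$. For each seed, choose a set $I\subseteq\F_2^{\log_2R}$ of size $\theta R$. Draw $u\in\F_k\setminus\{0\}$ and $t\in\F_2^{\log_2R}$ uniformly and independently. For $i\in\F_k$, let $(Y_i,Z_i)$ be defined from the event $\phi(ui)+t\in I$.

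We may write $t=\phi(t')$ with $t'$ uniform in $\F_k$. For $i\ne j$, the pair $(ui+t',uj+t')$ is uniform over pairs of distinct field elements. Hence the events have probability $\theta$ and pairwise correlation $-1/(k-1)$. Since $Y_i$ and $Z_i$ are affine functions of the indicator of the $i$th event,
\[
\E Y_iZ_i=F,\qquad \E Y_iZ_j=-G-\frac{F+G}{k-1}\quad(i\ne j).
\]

Take the disjoint union of these probability spaces, weighted by the mixture. It has at most $6kR$ atoms. For each atom, of mass $\nu$ say, give $v_i$ the coordinate $\nu^{1/p}Y_i$ and give $w_i$ the coordinate $\nu^{1/p'}Z_i$. These vectors have norm at most $1$ and satisfy
\[
\inner{v_i}{w_i}=\gamma_p,\qquad \inner{v_i}{w_j}\le-\gamma_p(1+2/k)+O_p(R^{-2}).
\]
Multiply $v_i$ by $(1-1/k)^{1/p}$ and append $k^{-1/p}e_i\in\R^k$. Do the same to $w_i$ with $p'$ in place of $p$. The norms are still at most $1$, and now
\[
\inner{v_i}{w_i}=\gamma_p+\frac{1-\gamma_p}k,\qquad
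\inner{v_i}{w_j}\le-\gamma_p-\frac{\gamma_p}k+O_p(R^{-2}).
\]
Let $R$ be the least power of two above $C_p\sqrt k$, for a large constant $C_p$. The margin is then $\gamma_p+\Omega_p(1/k)$, and the dimension is at most $6kR+k=O_p(k^{3/2})$.

\emph{Item 2.} Put $\eps=(\gamma_p-\gamma)/2$ and $m=\lfloor d/3\rfloor$. As $K_p\ge2$, we may assume that $\eps^2d$ is large. Give each seed of the original mixture $m$ coordinates. If the seed has weight $\lambda$, fill each of these coordinates of each pair $(v_i,w_i)$ with an independent copy of $\big((\lambda/m)^{1/p}Y,(\lambda/m)^{1/p'}Z\big)$.

Each of the $k^2+2k$ quantities $\|v_i\|_p^p$, $\|w_i\|_{p'}^{p'}$ and $\inner{v_i}{w_j}$ is an average of $m$ independent variables bounded by $O_p(1)$. The first two have mean at most $1$. The third has mean $\gamma_p$ if $i=j$ and $-\gamma_p$ otherwise. By Hoeffding's inequality and a union bound, we can take $k=\exp(\Omega_p(\eps^2d))$ and have all of them within $\eps$ of their means. After normalization, the margin is at least $(\gamma_p-\eps)/(1+\eps)\ge\gamma$.
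\end{proof}

\section{Proof of Lemma~\ref{lem:flatten}}\label{apx:flatten}

We move all the axes $b_i$ to one random axis, which may shrink distances slightly. We then restore the distances by dilating a random cap.

\begin{proof}
Put $n=d-1$. Let $\zeta$ be uniform on $S^{n-1}$, and let $h\in(0,1)$ be the median of $|\zeta_1|$.

\emph{Aligning the axes.} Draw a uniform unit vector $e\in\R^d$, and set
\[
t_i=\frac{\inner{a_i}e}{1+\inner{b_i}e},\qquad u_i=a_i-t_i(b_i+e).
\]
The reflection in $(b_i+e)^\perp$ sends $b_i$ to $-e$ and $a_i$ to $u_i$. So $u_i$ is a unit vector in $e^\perp$. Expanding gives
\begin{equation}\label{eq:bilinear}
1-\inner{u_i}{u_j}=(1-P)+t_j\alpha+t_i\beta+t_it_j(1-Q).
\end{equation}
We claim that for $i\ne j$,
\begin{equation}\label{eq:shrink}
1-\inner{u_i}{u_j}\ge(1-h^2)(1-s)\qquad\text{whenever }|t_i|,|t_j|\le\tau h .
\end{equation}
The right side of \eqref{eq:bilinear} is affine in each of $t_i$ and $t_j$, so it suffices to check the corners of the square. If $t_i=-t_j=\pm\tau h$, it is at least $(1-P)-\tau|\alpha-\beta|-\tau^2(1-Q)\ge1-s$. For the other two corners, note that $\alpha+\beta=-\inner{a_i-a_j}{b_i-b_j}$. Hence
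\[
\tau h|\alpha+\beta|\le2\tau h\sqrt{(1-P)(1-Q)}\le h^2(1-P)+\tau^2(1-Q).
\]
So if $t_i=t_j=\pm\tau h$, the right side of \eqref{eq:bilinear} is at least $(1-h^2)\big((1-P)-\tau^2(1-Q)\big)$. Together with \eqref{eq:frames}, this proves \eqref{eq:shrink}.

\emph{Dilating a cap.} Draw a uniform unit vector $z\in e^\perp$. Put $\sigma_i=\inner{u_i}z$ and
\[
u_i'=\frac{\sqrt{1-h^2}\,(u_i-\sigma_iz)+(\sigma_i-h)z}{1-h\sigma_i}\in e^\perp .
\]
Expanding gives, for all $i$ and $j$,
\[
1-\inner{u_i'}{u_j'}=\frac{(1-h^2)(1-\inner{u_i}{u_j})}{(1-h\sigma_i)(1-h\sigma_j)} .
\]
In particular, each $u_i'$ is a unit vector. Keep the index $i$ if $|t_i|\le\tau h$ and $\sigma_i\ge h$. For two kept indices, the denominator is at most $(1-h^2)^2$, so \eqref{eq:shrink} gives $\inner{u_i'}{u_j'}\le s$. Thus at most $A(n,s)$ indices are kept.

\emph{Counting.} Given $e$, the event $\sigma_i\ge h$ has probability $1/4$. It remains to prove that $\Pr[|t_i|\le\tau h]\ge\tau/2$.

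The number $t_i$ is one coordinate of the stereographic projection of $e$ from $-b_i$. This projection has density proportional to $(1+\|y\|^2)^{-n}$ on $\R^n$. So $t_i$ has density proportional to $(1+t^2)^{-(n+1)/2}$. This density decreases in $|t|$, so it is enough to prove $\Pr[|t_i|\le h]\ge1/2$.

Let $g$ be a standard Gaussian, independent of the chi-square variables below. Then $t_i^2$ has the law of $g^2/\chi_n^2$, and $\zeta_1^2$ has the law of $g^2/(g^2+\chi^2_{n-1})$. We have $h^2\le1/n$. For $n=2$ this holds by symmetry. For $n\ge3$, the density of $\zeta_1^2$ is decreasing, so its median is at most its mean $1/n$.

The function $\Gamma(y)=\Pr[g^2\le y]$ is increasing and concave. By leaving out one summand at a time, we can write $\chi_n^2$ as an average of $n$ variables, each distributed as $\frac n{n-1}\chi_{n-1}^2$. Jensen's inequality and $h^2\le1/n$ give
\[
\Pr[|t_i|\le h]=\E\,\Gamma(h^2\chi_n^2)\ge\E\,\Gamma\Big(\frac{nh^2}{n-1}\chi_{n-1}^2\Big)\ge\E\,\Gamma\Big(\frac{h^2}{1-h^2}\chi_{n-1}^2\Big)=\Pr[|\zeta_1|\le h]=\frac12 .
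\]
The expected number of kept indices is therefore at least $\tau k/8$.
\end{proof}

\section{Proof of Lemma~\ref{lem:small}}\label{apx:small}

As $\gamma\to0$, the pairs accumulate on the boundary of a convex cone and of its polar. We bound their density by a curvature term, and then bound the integral of this term over all cones. All norms in this appendix are Euclidean.

\begin{proof}
\emph{Step 1: the limit.} Take a sequence $\gamma\to0$ along which the upper limit is attained. For each $\gamma$, take a largest family. Its size tends to infinity, so by Lemma~\ref{lem:frames} we may assume $\inner{v_i}{w_i}=\gamma$. Define a measure on $S^{d-1}\times S^{d-1}$ by
\[
\mu_\gamma=\frac{\omega_m\gamma^{m/2}}{\Delta_m}\sum_i\delta_{(v_i,w_i)} .
\]
By Lemma~\ref{lem:flatten} and \eqref{eq:packing}, the total masses are bounded. Pass to a subsequence that converges weakly to a measure $\mu$, which we may assume is nonzero. We must show that $\mu$ has mass at most $2^{-m/2}(m+1)\omega_{m+1}$.

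Any two points $(v,w)$ and $(v',w')$ in the support of $\mu$ satisfy $\inner vw=0$ and $\inner v{w'}\le0$. Let $C$ be the closed convex cone generated by the first components. The second components then lie in the polar cone $C^\circ$.

For $x\in\R^d$, let $v(x)$ and $w(x)$ be the nearest points to $x$ in $C$ and in $C^\circ$. By Moreau's decomposition, $x=v(x)+w(x)$ is the unique way to write $x$ as a sum of orthogonal elements of $C$ and $C^\circ$. The maps $v$ and $w$ are monotone and $1$-Lipschitz, and they are the gradients of $\frac12\|v(x)\|^2$ and $\frac12\|w(x)\|^2$. Hence
\[
\Sigma=\{x:\|v(x)\|=\|w(x)\|=1\}
\]
is a compact $C^{1,1}$ manifold of dimension $m$, with tangent spaces $T_x=\{v(x),w(x)\}^\perp$. We identify $x\in\Sigma$ with $(v(x),w(x))$, so that $\mu$ is a measure on $\Sigma$.

At almost every $x\in\Sigma$, the restriction of $v$ to $\Sigma$ has a derivative $D_x$, and that of $w$ has derivative $I-D_x$. Differentiating $\|v\|=\|w\|=1$ shows that $D_x$ maps $T_x$ into $T_x$. Up to sign it is the shape operator of $\Sigma$ in the normal direction $v(x)$, so it is symmetric almost everywhere. Monotonicity gives $0\preceq D_x\preceq I$.

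\emph{Step 2: the local density.} We prove that
\begin{equation}\label{eq:density}
\mu(\Sigma)\le\int_\Sigma\sqrt{\det D_x\,\det(I-D_x)}\,dx .
\end{equation}
Fix $x_0=v_0+w_0\in\Sigma$, and let $\Pi$ be the orthogonal projection onto $T_{x_0}$. Let $H$ be a symmetric positive definite operator on $T_{x_0}$, and put
\[
\Phi(v,w)=\tfrac12\big(H\Pi v+H^{-1}\Pi w\big).
\]
Take $r>0$ with $\eps:=16r^2\|H\|\|H^{-1}\|\le1$; in particular $r\le1/4$. Let $O_r$ be the open set of pairs with $\|v-v_0\|<2r$ and $\|w-w_0\|<2r$.

Take two pairs of one family in $O_r$, and write $\delta v=v_i-v_j$ and $\delta w=w_i-w_j$. The vector $\delta v$ is orthogonal to the midpoint of $[v_i,v_j]$. It is also orthogonal to some point of $[w_i,w_j]$, because $\inner{\delta v}{w_i}>0>\inner{\delta v}{w_j}$. So its components along $v_0$ and $w_0$ are each at most $2r\|\delta v\|$ in absolute value. Since $8r^2\le1/2$, this gives $\|\delta v-\Pi\delta v\|\le4r\|\Pi\delta v\|$. The same holds for $\delta w$.

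Put $\xi=H\Pi\delta v$ and $\eta=H^{-1}\Pi\delta w$. Then
\[
4\gamma\le\inner{\delta v}{\delta w}\le\inner\xi\eta+\eps\|\xi\|\|\eta\|
\le\frac{1+\eps}2\big(\inner\xi\eta+\|\xi\|\|\eta\|\big)\le(1+\eps)\Big\|\frac{\xi+\eta}2\Big\|^2 .
\]
So $\Phi$ maps the pairs of the family that lie in $O_r$ to points at mutual distance at least $2\sqrt{\gamma/(1+\eps)}$.

Let $E_r=\{x\in\Sigma:\|x-x_0\|\le r\}$, a compact subset of $O_r$. Let $U$ be the open $\delta$-neighborhood of $\Phi(E_r)$ in $T_{x_0}$. Weak convergence and \eqref{eq:packing} give
\[
\mu(E_r)\le\liminf\mu_\gamma\big(O_r\cap\Phi^{-1}(U)\big)\le(1+\eps)^{m/2}\vol_m(\overline U).
\]
Letting $\delta\to0$, we obtain $\mu(E_r)\le(1+\eps)^{m/2}\vol_m\Phi(E_r)$.

With $H=I$, this bounds $\mu(E_r)$ by a constant times $r^m$, uniformly in $x_0$. So $\mu$ has a density on $\Sigma$, equal almost everywhere to $\lim_{r\to0}\mu(E_r)/(\omega_mr^m)$. If $D=D_{x_0}$ exists, then $\Phi$ has derivative $L=\frac12(HD+H^{-1}(I-D))$ along $\Sigma$. The set $\Phi(E_r)$ then lies within $o(r)$ of the image under $L$ of a ball of radius $r$. Hence, for almost every $x_0$, the density is at most $|\det L|$ for every $H$.

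Take $H$ diagonal in an eigenbasis of $D$. For each eigenvalue $\lambda\in[0,1]$, the infimum of $\frac12(t\lambda+(1-\lambda)/t)$ over $t>0$ is $\sqrt{\lambda(1-\lambda)}$. This proves \eqref{eq:density}.

\emph{Step 3: the integral.} Suppose first that $C$ lies in a hyperplane $e^\perp$ with $\|e\|=1$. Wherever $\det D_x\ne0$, both $T_x=D_xT_x$ and $v(x)$ lie in $e^\perp$, so $w(x)=\pm e$. A Lipschitz map has derivative zero almost everywhere on a level set. Thus $I-D_x=0$ at almost all such points, and the integral in \eqref{eq:density} vanishes. The same holds if $C^\circ$ lies in a hyperplane.

Otherwise both cones have interior. A theorem of \citet{ghs} \citep[see][Theorem~2.2]{bw} then gives a unit vector $e$, interior to both $C$ and $-C^\circ$, such that the convex body $M=\{y\in e^\perp:e+y\in C\}$ has centroid $0$. Its polar body is $M^\circ=\{y\in e^\perp:y-e\in C^\circ\}$. The Blaschke--Santal\'o inequality for bodies with centroid $0$ states that $\vol(M)\vol(M^\circ)\le\omega_{m+1}^2$.

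For $x\in\Sigma$, put $g=\inner{v(x)}e>0$ and $h=-\inner{w(x)}e>0$. Since $v(x)$ and $w(x)$ are orthonormal, $g^2+h^2\le1$, and so $gh\le1/2$. The points
\[
y=v(x)/g-e\in M,\qquad y^\circ=w(x)/h+e\in M^\circ
\]
satisfy $\inner y{y^\circ}=1$. Thus $y\in\partial M$, and $y^\circ$ defines a supporting hyperplane at $y$. Its distance from the origin is $1/\|y^\circ\|=h/\sqrt{1-h^2}$.

The derivative of $x\mapsto y$ is $D_x$ followed by the map $\xi\mapsto g^{-1}\big(\xi-\inner\xi e\,v(x)/g\big)$. The projection of $e$ onto $T_x$ has squared length $1-g^2-h^2$. So the Jacobian of $x\mapsto y$ is
\[
g^{-m}\sqrt{1+(1-g^2-h^2)/g^2}\,\det D_x=g^{-m-1}\sqrt{1-h^2}\,\det D_x .
\]
Almost every point of $\partial M$ has only one supporting hyperplane, and therefore at most one preimage. The distance of this hyperplane from the origin integrates over $\partial M$ to $(m+1)\vol(M)$. The area formula, applied to $M$ and symmetrically to $M^\circ$, gives
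\[
\int_\Sigma\frac{h\det D_x}{g^{m+1}}\,dx\le(m+1)\vol(M),\qquad
\int_\Sigma\frac{g\det(I-D_x)}{h^{m+1}}\,dx\le(m+1)\vol(M^\circ).
\]
By the Cauchy--Schwarz inequality,
\[
\int_\Sigma(gh)^{-m/2}\sqrt{\det D_x\,\det(I-D_x)}\,dx\le(m+1)\,\omega_{m+1}.
\]
Since $gh\le1/2$, inequality \eqref{eq:density} gives $\mu(\Sigma)\le2^{-m/2}(m+1)\omega_{m+1}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cubic}}\label{apx:cubic}

\begin{proof}
Here $n=d-1=q(q^2-q+1)$, $s=q^{-2}$ and $\tau^2\ge1/2$. Write
\[
f(t)=(t-s)(t+1/q)^2=t^3+c_2(t^2-1/n)+c_1t+c_0,
\]
where the coefficients
\[
c_2=\frac{2q-1}{q^2},\qquad c_1=\frac{q-2}{q^3},\qquad c_0=\frac{q^2-1}{q^4(q^2-q+1)}
\]
are positive. Define the matrices $\Psi_i=a_ia_i^T-\frac1n(I-b_ib_i^T)$. In the notation of Lemma~\ref{lem:frames}, extended to $i=j$, their trace inner products are
\[
\inner{\Psi_i}{\Psi_j}=P^2-\frac1n+R,\qquad R=\frac{\alpha^2+\beta^2}n-\frac{1-Q^2}{n^2}.
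\]
By Bessel's inequality, $\alpha^2$ and $\beta^2$ are at most $1-Q^2\le2(1-Q)$. Hence $|R|\le4(1-Q)/n$. Set
\[
F_{ij}=P^3+c_2\,Q\inner{\Psi_i}{\Psi_j}+c_1P+c_0 .
\]
By the Schur product theorem, the matrix $(F_{ij}-c_0)$ is positive semidefinite. So $\sum_{i,j}F_{ij}\ge c_0k^2$. On the diagonal, $F_{ii}=f(1)$.

For $i\ne j$, inequality \eqref{eq:frames} gives $P-s\le-(1-Q)/2$. Therefore
\begin{align*}
F_{ij}&=f(P)+c_2\big(QR-(1-Q)(P^2-1/n)\big)\\
&\le-(1-Q)\Big(\tfrac12(P+1/q)^2+c_2P^2-\frac{5c_2}n\Big)\\
&\le-(1-Q)\,c_2\Big(\frac1{q^2(1+2c_2)}-\frac5n\Big),
\end{align*}
where the last step minimizes over $P$. For $q\ge9$ we have $n/q^2>q-1>5(1+4/q)>5(1+2c_2)$, so $F_{ij}\le0$. It follows that $c_0k^2\le kf(1)$, and hence $k\le f(1)/c_0=(q+1)(q^3+1)$.
\end{proof}

\end{document}
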